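# APPROXIMATING ALL SOLUTIONS OF EQUATIONS USING STABLE METHODS WITH THE LEAST NUMBER OF STARTING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method is often started at a point supplied by another procedure. We determine how many runs are needed to reach all solutions, allowing every procedure whose answer, where there is one, depends continuously on the equation. For complex polynomials of degree $d\ge2$ with simple zeros the least number is $2d-\sigma(d)$, where $\sigma(d)$ is the smallest digit sum of $d$ in a prime base. For continuous families of equations in $\mathbf R^n$, $n\ge2$, with exactly $d$ solutions, all regular, the worst case number is $d+(n-1)(d-\sigma(d))$. If the starting points must remain continuous at polynomials with multiple zeros, and must satisfy the center-Lipschitz convergence criterion with a fixed margin, the least number is $2d-1$. The upper bounds are existence results. The proof also shows that the Schwarz genus in Smale's theory of root finding equals $d+1-\sigma(d)$.

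**MSC.** 65H05, 65H10, 65J15, 55M30, 55R80.

**Keywords.** Newton's method, modified Newton's method, starting points, center-Lipschitz condition, configuration space, Schwarz genus.

## 1. INTRODUCTION

This paper is about the number of starting points from which an iterative method can reach every solution of an equation

$$F(x)=0. \tag{1}$$

Here $F$ maps an open subset $D$ of a Banach space $X$ into a Banach space $Y$ and is Fréchet differentiable. The basic tools are Newton's method

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k) \tag{2}$$

and the modified Newton's method

$$y_{k+1}=y_k-F'(y_0)^{-1}F(y_k). \tag{3}$$

Suppose that $D$ is convex, that $F'(y_0)$ is invertible, and that

$$\|F'(y_0)^{-1}F(y_0)\|\le\eta, \tag{4}$$

$$\|F'(y_0)^{-1}[F'(x)-F'(y)]\|\le\ell\|x-y\|\quad(x,y\in D), \tag{5}$$

$$h=\ell\eta\le\tfrac12. \tag{6}$$

If $D$ contains the closed ball $\overline U(y_0,(1-\sqrt{1-2h})/\ell)$, both methods converge from $y_0$ by the Newton–Kantorovich theorem [14]. Argyros [2] showed that for method (3) one may replace (5) and (6) by

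$$\|F'(y_0)^{-1}[F'(x)-F'(y_0)]\|\le\ell_0\|x-y_0\|\quad(x\in D), \tag{7}$$

$$h_0=\ell_0\eta<\tfrac12. \tag{8}$$

He then used (3) as a preliminary stage which delivers a guaranteed starting point for (2).

That guarantee concerns one solution and presupposes a suitable $y_0$. We ask how far the idea of a preliminary stage can be taken. If the stage may be chosen freely, how many runs are needed to obtain all solutions of every equation in a given family?

The standard test family consists of the complex polynomials of degree $d$ with zeros in the unit disc. Hubbard, Schleicher and Sutherland [13] found about $1.11\,d\log^2d$ fixed points from which (2) reaches all zeros of all such polynomials. Bollobás, Lackmann and Schleicher [8] obtained a probabilistic set of $O(d(\log\log d)^2)$ points, and compared it with the ideal value $d$. We find the true ideal value, which is almost twice as large and depends on the arithmetic of $d$.

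Call a run *stable* if the solution it returns depends continuously on the equation, on the set of equations for which it returns one. Runs of (2), and of the two-stage procedure of [2], are stable (Proposition 3). Let $s_b(d)$ be the sum of the digits of $d$ in base $b$, and put

$$\sigma(d)=\min_{b\ \mathrm{prime}}s_b(d). \tag{9}$$

Thus $1\le\sigma(d)\le\log_2(d+1)$, and $\sigma(d)=1$ exactly for prime powers. Throughout, $n,d\ge2$. We prove the following.

- The least number of stable runs which together find all zeros of every polynomial of degree $d$ with simple zeros is $2d-\sigma(d)$. For continuous families in $\mathbf R^n$ with exactly $d$ solutions, all regular, the worst case number is
$$M(n,d)=d+(n-1)(d-\sigma(d)). \tag{10}$$
In infinite dimension no finite number suffices in general (Theorem 8).
- Suppose that the starting points are continuous on the space of all monic polynomials of degree $d$, and must satisfy (8) with a fixed margin. Then the least number is $2d-1$, whatever the arithmetic of $d$ (Theorem 14).

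The first result requires the value of an invariant from Smale's work [17]. He bounded the number of branchings in a root finding algorithm from below by $g(d)-1$. Here $g(d)$, the Schwarz genus, is the least number of open sets which cover the polynomials with simple zeros and on each of which the zeros can be ordered continuously. Vassiliev [18] proved
$$d+1-\sigma(d)\le g(d)\le d,$$
which settles the prime powers. De Concini, Procesi and Salvetti [10] computed $g(6)=5$. Arone [3] showed that $g(d)<d$ if $d$ is neither a prime power nor twice one; see [6] for higher dimensions. To our knowledge the general value has not been determined before. We show that Vassiliev's lower bound is always exact (Corollary 9).

## 2. CONVERGENCE ANALYSIS FOR REGULAR SOLUTIONS

We begin with the semilocal result behind the procedure of [2].

**THEOREM 1.** [2, Theorem 5]. *Let $D$ be convex and let (4), (7), (8) hold. Put $q_0=1-\sqrt{1-2h_0}$, and suppose that $\overline U(y_0,q_0/\ell_0)\subseteq D$. Then this ball contains exactly one solution $x^*$, method (3) converges to it, and on the ball*

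$$\|I-F'(y_0)^{-1}F'(x)\|\le q_0<1. \tag{11}$$

If these hypotheses hold with $h_0\le\bar h$, we say that $y_0$ *certifies $x^*$ at level $\bar h$*.

**DEFINITION 2.** Let $\Lambda$ be a metric space and $\Omega\subseteq\Lambda\times X$ an open set. Let $F_\lambda(x)$ and its derivative $F'_\lambda(x)$ with respect to $x$ be continuous on $\Omega$. We call $(F_\lambda)$ a *regular family with $d$ solutions* if the zero set $Z(\lambda)$ of each $F_\lambda$ has exactly $d$ points, and $F'_\lambda$ is invertible at each of them.

A *run* is a function $\rho$ on an arbitrary subset $A\subseteq\Lambda$ with $\rho(\lambda)\in Z(\lambda)$. It is *stable* if it is continuous on $A$. A system of runs is *complete* if, for every $\lambda$, each point of $Z(\lambda)$ is returned by at least one of them.

One should think of $A$ as the set of equations on which a method succeeds. The runs of a system may exchange information. By the implicit function theorem, the solutions of a regular family are locally given by $d$ continuous branches.

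**PROPOSITION 3.** *Consider a regular family and a continuous map $y_0:\Lambda\to X$. The following runs are stable:*

(a) *a fixed number $N\ge0$ of steps of (3), followed by (2) from $x_0=y_N$, on the set where this process is well defined and converges to a solution;*

(b) *method (3), on the set where it is well defined and converges to a solution $x^*$ with $\|I-F'_\lambda(y_0)^{-1}F'_\lambda(x^*)\|<1$.*

*Proof.* Let the run succeed at $\lambda_0$, and let $x^*(\lambda)$ be the local branch through its limit. After finitely many initial steps the iteration is $x\mapsto x-T^{-1}F_\lambda(x)$, with $T=F'_\lambda(x)$ in (a) and $T=F'_\lambda(y_0(\lambda))$ in (b). It multiplies the error $x-x^*(\lambda)$ by
$$\int_0^1\big[I-T^{-1}F'_\lambda\big(x^*(\lambda)+t(x-x^*(\lambda))\big)\big]\,dt .$$
There are $r>0$ and $c<1$ such that this operator has norm at most $c$ whenever $\|x-x^*(\lambda)\|<r$ and $\lambda$ is near $\lambda_0$. For $\lambda_0$, some iterate of the final phase lies in that ball. By continuity, the same iterate is defined and lies in the ball for all nearby $\lambda$. For these $\lambda$ the run returns $x^*(\lambda)$. □

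By (11), part (b) covers Theorem 1. It therefore covers a switch to (2) after a number of steps depending on the equation, provided that (2) ends at the same solution. The proof applies equally to any iteration which is continuous in the data and for which the solutions are locally uniformly attracting.

We now introduce the topological tools. Let $C_d$ be the space of ordered $d$-tuples of distinct points of $\mathbf R^n$. The symmetric group $S_d$ acts freely on it, and $B_d=C_d/S_d$ is the space of $d$-point sets, with the Hausdorff metric. Let $W_d=\{x\in\mathbf R^d:\sum x_j=0\}$. For a finite group $G$, a *$G$-complex* means a finite $G$-CW complex, and a *$G$-map* means a continuous equivariant map.

**THEOREM 4.** [4], [7], [18].

(a) *$C_d$ has an equivariant deformation retract which is a free $S_d$-complex of dimension $(n-1)(d-1)$.*

(b) *If $d$ is a power of a prime $b$, the vector bundle $C_d\times_{S_d}W_d^{\,n-1}\to B_d$ has nonzero Euler class with coefficients in $\mathbf Z/b$, twisted by the orientation of the bundle.*

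(c) *For $M\ge d$, let $K_{d,M}$ be the set of nonnegative $d\times M$ matrices with all row sums equal to $1$ and at most one nonzero entry in each column. With $S_d$ permuting the rows, $K_{d,M}$ is an $(M-d-1)$-connected $S_d$-complex.*

Parts (a) and (b) are proved in [7, Sections 3–4]; for $n=2$, part (b) goes back to [18]. Part (c) is the connectivity lemma of [4] for the deleted product of a simplex.

A map is *$c$-connected* if it is bijective on homotopy groups below degree $c$ and onto in degree $c$. We use four textbook facts; see [11] for the equivariant ones.

- **(S1)** A free $G$-CW complex of dimension at most $c$ has a $G$-map to every nonempty $(c-1)$-connected $G$-space.
- **(S2)** Let $C$ be a free $G$-complex, and let a $G$-map be $c$-connected as an ordinary map. On $G$-homotopy classes of maps from $C$, it induces a surjection if $\dim C\le c$ and a bijection if $\dim C<c$.
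- **(S3)** If a based complex $K$ is $(c-1)$-connected, then $K\to\Omega^j\Sigma^jK$ is $(2c-1)$-connected for all $j\ge1$ (Freudenthal).
- **(S4)** A based $G$-map between $G$-complexes which are free away from their base points is a based $G$-homotopy equivalence if it is an ordinary homotopy equivalence (Whitehead).

The next lemma allows us to work with one prime at a time. For a single obstruction class this idea is due to Özaydin [16]. We must remove several obstructions at once. For this we combine an Euler class as in [15] with the transfer construction of [5].

**LEMMA 5.** *Let $\kappa\ge2$, let $K$ be a $(\kappa-1)$-connected $G$-complex, and let $C$ be a free $G$-complex with $\dim C\le2\kappa-1$. Let $H_1,\dots,H_s$ be subgroups whose indices in $G$ have greatest common divisor $1$. If there is an $H_i$-map $C\to K$ for each $i$, then there is a $G$-map $C\to K$.*

*Proof.* Let $L$ be the unreduced suspension of $K$, with poles $o$ and $o'$, based at $o$. It is $\kappa$-connected. Let $C_+$ be $C$ with a disjoint base point, and let $e:C_+\to L$ be the based map which sends all of $C$ to $o'$.

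Sending a point of $K$ to its meridian defines a $G$-map from $K$ to the space of paths in $L$ from $o'$ to $o$. As an ordinary map this is equivalent to $K\to\Omega\Sigma K$, so it is $(2\kappa-1)$-connected. By (S2), it suffices to show that $e$ is $G$-null-homotopic. By hypothesis, the meridians provide an $H_i$-null-homotopy $e^i_t$ of $e$ for each $i$.

Let $V=\mathbf R[G]\oplus\mathbf R$, with the trivial action on the last summand, and let $S^V=V\cup\{\infty\}$ be based at $\infty$. The vector $v_i=\sum_{g\in H_i}g$ has stabilizer $H_i$. Take $\varepsilon>0$ so small that the balls of radius $\varepsilon$ about the distinct points $gv_i$ are disjoint. Define $\phi_i:S^V\to S^V$ by
$$\phi_i(v)=\frac{v-gv_i}{\varepsilon-|v-gv_i|}\quad\text{if }|v-gv_i|<\varepsilon,$$
and by $\phi_i(v)=\infty$ outside these balls. This is a based $G$-map of degree $[G:H_i]$.

The map $\phi_i\wedge e:S^V\wedge C_+\to S^V\wedge L$ is $G$-null-homotopic. Indeed, send
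$$(v,x)\longmapsto\phi_i(v)\wedge g\,e^i_t(g^{-1}x)\quad\text{if }|v-gv_i|<\varepsilon,$$
and send all other points to the base point. The formula depends only on the coset $gH_i$, and it defines a $G$-homotopy from $\phi_i\wedge e$ to the constant map.

Based $G$-homotopy classes of maps from $S^V$, or from $S^V\wedge C_+$, can be added along a trivial coordinate of $V$. The assignment $\phi\mapsto\phi\wedge e$ respects this addition. Choose integers $a_i$ with $\sum a_i[G:H_i]=1$, and put $\phi=\sum a_i\phi_i$. Then $\phi$ has degree $1$, and
$$\phi\wedge e=(\mathrm{id}\wedge e)\circ(\phi\wedge\mathrm{id})$$
is $G$-null-homotopic. The action on $S^V\wedge C_+$ is free away from the base point, so $\phi\wedge\mathrm{id}$ is a $G$-homotopy equivalence by (S4). Hence $\mathrm{id}\wedge e$ is $G$-null-homotopic.

Equivalently, $e$ becomes $G$-null-homotopic after composition with $L\to\Omega^V(S^V\wedge L)$. By (S3) this last map is $(2\kappa+1)$-connected. By (S2), $e$ itself is $G$-null-homotopic. □

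**THEOREM 6.** *Put*

$$\kappa=(n-1)(d-\sigma(d)). \tag{12}$$

(a) *There is no $S_d$-map from $C_d$ to a free $S_d$-complex of dimension less than $\kappa$.*

(b) *There is an $S_d$-map from $C_d$ to every $(\kappa-1)$-connected $S_d$-complex.*

Part (a) is Vassiliev's bound when $n=2$, and follows from Theorem 4(b) by a standard product argument. Part (b) is the new assertion.

*Proof.* For a prime $b$, the expansion of $d$ in base $b$ gives

$$d=d_1+\dots+d_s,\qquad s=s_b(d), \tag{13}$$

where each $d_j$ is a power of $b$, possibly $1$. Put
$$H_b=S_{d_1}\times\dots\times S_{d_s},\qquad P_b=C_{d_1}\times\dots\times C_{d_s}.$$
Splitting a tuple into blocks gives an $H_b$-map $C_d\to P_b$. Placing the blocks in $s$ disjoint open balls gives an $H_b$-map $P_b\to C_d$.

(a) Choose $b$ with $s_b(d)=\sigma(d)$. The representation $\bigoplus_jW_{d_j}^{\,n-1}$ of $H_b$ has dimension $\kappa$, and defines a vector bundle over $P_b/H_b=\prod_jB_{d_j}$. Its twisted Euler class modulo $b$ is the cross product of the classes in Theorem 4(b), where factors with $d_j=1$ contribute $1$. By the Künneth formula over the field $\mathbf Z/b$, this class is nonzero.

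If $C_d$ had an $S_d$-map to a free complex $K$ of dimension less than $\kappa$, the bundle would be pulled back from $K/H_b$. Its Euler class would then vanish, which is a contradiction.

(b) Let $K$ be $(\kappa-1)$-connected. If $d$ is a prime power, Theorem 4(a) and (S1) give the map. Otherwise $d\ge6$, so that $\sigma(d)\le\log_2(d+1)\le d/2$. Hence $\kappa\ge3$ and
$$2\kappa-1\ge(n-1)d-1\ge(n-1)(d-1).$$

Let $b\le d$ be prime. By Theorem 4(a), $P_b$ retracts equivariantly onto a free $H_b$-complex of dimension $(n-1)(d-s_b(d))\le\kappa$. By (S1) there is an $H_b$-map $C_d\to P_b\to K$.

By Legendre's formula, the exponent of $b$ in $d!$ is
$$\frac{d-s_b(d)}{b-1}=\sum_j\frac{d_j-1}{b-1},$$
which is also its exponent in $\prod_jd_j!$. Thus $b$ does not divide $[S_d:H_b]$. All these indices divide $d!$, so their greatest common divisor is $1$. Lemma 5, applied to the retract in Theorem 4(a), gives the required map. □

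We next turn part (a) into a count of runs. The parameter $r$ will be needed in Section 3.

**LEMMA 7.** *Let $\rho_1,\dots,\rho_M$ be continuous functions on subsets of $B_d$, with $\rho_i(Z)\in Z$. Suppose that for every $Z\in B_d$, each point of $Z$ is returned by at least $r\ge1$ of them. Then*
$$M\ge rd+(n-1)(d-\sigma(d)).$$
*The same holds for the $d$-point subsets of an open ball.*

*Proof.* We may discard functions with empty domain. Let $\delta_i(Z,x)$ be the distance from $(Z,x)$ to the graph of $\rho_i$ in $B_d\times\mathbf R^n$. For $z=(z_1,\dots,z_d)\in C_d$ with underlying set $Z$, put
$$u_{ji}(z)=\max\Big\{0,\ \min_{l\ne j}\delta_i(Z,z_l)-\delta_i(Z,z_j)\Big\}.$$
The matrix $u(z)$ is continuous and equivariant in $z$, and each column has at most one nonzero entry.

If $\rho_i(Z)=z_j$, then $\delta_i(Z,z_j)=0$, while continuity of $\rho_i$ at $Z$ gives $\delta_i(Z,z_l)>0$ for $l\ne j$. Hence $u_{ji}(z)>0$. Every row therefore has at least $r$ positive entries.

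Divide each row by its $r$-th largest entry, and replace entries above $1$ by $1$. This gives an $S_d$-map into the set $K$ of matrices in $[0,1]^{d\times M}$ having at most one nonzero entry in each column and at least $r$ ones in each row.

The set $K$ is a union of faces of the cube. On each face at least $rd$ columns are occupied by fixed ones, so its dimension is at most $M-rd$. The group permutes the faces freely, because different rows have their ones in disjoint nonempty sets of columns. Theorem 6(a) gives $M-rd\ge\kappa$. The last assertion holds because an open ball is homeomorphic to $\mathbf R^n$. □

We can now prove the main result.

**THEOREM 8.** *Let $M=M(n,d)$ be given by (10).*

(a) *For every regular family with $d$ solutions in a space $X$ of real dimension $n$, there are $M$ continuous maps $\Lambda\to X$ whose values at each $\lambda$ include all of $Z(\lambda)$. Either of the methods (2), (3), started at these values, gives a complete system of $M$ stable runs.*

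(b) *Suppose in addition that $\Lambda$ is a compact subset of a Euclidean space, and that $F'_\lambda(x)$ is Lipschitz in $x$, locally uniformly on $\Omega$. Let $0<\bar h<\frac12$. Then there are $M$ starting points, given by real polynomials in $\lambda$, with the following property. Each solution is certified by one of them, and (4)–(6) hold at that point with $h\le\bar h$ on a ball about the solution.*

(c) *For the monic complex polynomials of degree $d$ with simple zeros, the least size of a complete system of stable runs is exactly $2d-\sigma(d)$. This remains true if the zeros are confined to the open unit disc.*

(d) *For every $n$ there is a regular family with $d$ solutions in $\mathbf R^n$ which has no complete system of fewer than $M$ stable runs. In an infinite-dimensional real Hilbert space there is one which has no finite complete system of stable runs.*

*Proof.* (a) Identify $X$ with $\mathbf R^n$. Since $M=d+\kappa$, Theorems 4(c) and 6(b) give an $S_d$-map $u:C_d\to K_{d,M}$. Define

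$$f_i(Z)=\sum_{j=1}^d\min\{1,Mu_{ji}(z)\}\,z_j\qquad(1\le i\le M), \tag{14}$$

where $z$ is any ordering of $Z$. By equivariance the sum does not depend on the ordering, so $f_i$ is continuous on $B_d$.

Row $j$ contains an entry $u_{ji}\ge1/M$. The other entries of column $i$ vanish, and so $f_i(Z)=z_j$. The map $\lambda\mapsto Z(\lambda)$ is continuous, hence the maps $f_i(Z(\lambda))$ have the required property. Stability follows from Proposition 3.

(b) The pairs $(\lambda,x^*)$ with $x^*\in Z(\lambda)$ form a compact set. Hence there are constants $r,\beta>0$ such that, for every such pair:

- the ball $U(x^*,r)$ lies in the domain of $F_\lambda$ and contains no other solution;
- on this ball, $\|F'_\lambda\|$, $\|(F'_\lambda)^{-1}\|$ and the Lipschitz constant of $F'_\lambda$ are at most $\beta$.

If $\|y_0-x^*\|\le\varepsilon<r$, then (4) and (5) hold on $D=U(x^*,r)$ with $\eta=\beta^2\varepsilon$ and $\ell=\beta^2$. Choose $\varepsilon$ so that $\ell\eta\le\bar h$ and $\varepsilon+2\eta<r$. Theorem 1 then applies with $\ell_0=\ell$, because its radius is at most $2\eta$. It remains to approximate the maps in (a) within $\varepsilon$ by polynomials.

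(c) These polynomials form a regular family in $\mathbf C=\mathbf R^2$, and passing to the zero set is a homeomorphism onto $B_d$. Apply (a) and Lemma 7 with $r=1$.

(d) For a $d$-point subset $Z$ of a real Hilbert space, put

$$E_Z(x)=\sum_{z\in Z}\frac{x-z}{\|x-z\|^2},\qquad F_Z(x)=\frac{E_Z(x)}{\|E_Z(x)\|^2}. \tag{15}$$

Remove the zeros of $E_Z$ from the domain, and set $F_Z=0$ on $Z$. In the plane this is the function $p/p'$.

Near $z\in Z$ write $v=x-z$ and $E_Z=v/\|v\|^2+a$, where $a$ is smooth in $x$ and in the points of $Z$. Then
$$F_Z(x)=\frac{v+\|v\|^2a}{1+2\langle v,a\rangle+\|v\|^2\|a\|^2}.$$
Thus $F'_Z(z)=I$, and $(F_Z)$ is a regular family with zero sets $Z$. In $\mathbf R^n$, Lemma 7 gives the claim. In infinite dimension, restricting $Z$ to an $n$-dimensional subspace gives the lower bound $M(n,d)$ for every $n$. This is unbounded, since $\sigma(d)<d$. □

**COROLLARY 9.** *The Schwarz genus of the covering $C_d\to B_d$ is $(n-1)(d-\sigma(d))+1$. In particular,*
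$$g(d)=d+1-\sigma(d).$$

*Proof.* Let $J_t$ be the join of $t$ copies of $S_d$. It is a free, $(t-2)$-connected $S_d$-complex of dimension $t-1$. A cover of $B_d$ by $t$ open sets with sections, together with a partition of unity, gives an $S_d$-map $C_d\to J_t$. Conversely, given such a map, the sets on which the individual join coordinates are positive give a cover with sections. By Theorem 6, the least possible $t$ is $\kappa+1$. □

**REMARK 10.** The bound in Theorem 8(c) is also attained with fixed starting points, if the iteration may be changed. For zeros in the unit disc, Newton's map $N_p$ has no poles outside that disc. With $f_j$ from (14), define
$$\Phi_p(z)=N_p(z)+\sum_{j=1}^{M}\max\{0,\,1-2|z-j-2|\}\,\big(f_j(Z(p))-N_p(z)\big).$$
This iteration is continuous in $(p,z)$ wherever $N_p$ is, and agrees with (2) for $|z|\le2$. It reaches all zeros from the points $3,4,\dots,M+2$.

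The lower bound needs both stability and success on every equation. Ordering the zeros lexicographically gives $d$ runs, which are continuous outside a set of measure zero. □

**EXAMPLE 11.** Some values for polynomials are:

| $d$ | 2 | 3 | 4 | 5 | 6 | 9 | 10 | 12 | 15 |
|---|---|---|---|---|---|---|---|---|---|
| least number of stable runs | 3 | 5 | 7 | 9 | 10 | 17 | 18 | 22 | 27 |
| $g(d)$ | 2 | 3 | 4 | 5 | 5 | 9 | 9 | 11 | 13 |

The value $g(6)=5$ agrees with [10]. The results quoted in the Introduction leave two possibilities for each of $g(10)$ and $g(15)$.

**EXAMPLE 12.** Families with few parameters need fewer runs, in any Banach space. Let $\Lambda$ have the homotopy type of a CW complex of dimension $w$. The ordered tuples of solutions form a principal $S_d$-bundle over $\Lambda$, which maps equivariantly to $K_{d,d+w}$ by (S1). Formula (14) then gives $d+w$ continuous starting points. For instance, $d+1$ points suffice for any regular family parametrized by a circle.

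## 3. CONVERGENCE ANALYSIS NEAR MULTIPLE ZEROS

The maps (14) need not have limits when zeros coalesce. We now require the starting points to be continuous on the space $\mathcal P_d$ of all monic complex polynomials of degree $d$. Put $m=d-1$.

The construction is suggested by method (3). If $y_0$ is far away in the direction $\theta$, then $p'(y_0)$ is large and has argument close to $m\theta$. Thus (3) resembles Euler's method for
$$\dot z=-e^{-im\theta}p(z).$$
We use this flow and the maximal linearization disc of a zero, which is the periodic domain studied in [9]. We also need Koebe's inequality [12, Theorem 2.4]: if $\psi$ is holomorphic and injective for $|u|<R$, then

$$\left|\frac{u\psi''(u)}{\psi'(u)}\right|\le\frac{6\varrho}{1-\varrho^2},\qquad\varrho=\frac{|u|}{R}. \tag{16}$$

**PROPOSITION 13.** *There are $2d-1$ continuous functions $\mathcal P_d\to\mathbf C$ whose values at each $p$ include all zeros of $p$.*

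*Proof.* For large $|z|$ let $T_p(z)=\int_z^\infty d\xi/p(\xi)$. The branch
$$v_p(z)=(mT_p(z))^{1/m}=z^{-1}(1+O(1/z))$$
is a local coordinate at infinity which depends holomorphically on $p$.

Put $\theta_j=2\pi j/(2d-1)$ for $1\le j\le 2d-1$. For small $t>0$, the equation $v_p(z)=e^{-i\theta_j}(mt)^{1/m}$ defines a solution of $\dot z=-e^{-im\theta_j}p(z)$. Let $\gamma_j(p,t)$ be its maximal continuation in real time. Let $\Gamma_j$ consist of the pairs $(p,\zeta)$ such that $p(\zeta)=0$, the solution $\gamma_j(p,t)$ exists for all $t>0$, and

$$|\gamma_j(p,t)-\zeta|\le2m\,(6/t)^{1/m}\qquad(t>0). \tag{17}$$

The set $\Gamma_j$ is closed. Indeed, by continuous dependence on $p$, inequality (17) passes to a limit pair throughout the interval of existence of its solution, and it then excludes escape in finite time.

By (17), each $p$ occurs in $\Gamma_j$ with at most one $\zeta$. The zeros are locally bounded in $p$, so $\Gamma_j$ is the graph of a continuous function on a closed subset of $\mathcal P_d$. Extend this function to $\mathcal P_d$ by Tietze's theorem.

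It remains to show that every pair $(p,\zeta)$ with $p(\zeta)=0$ lies in some $\Gamma_j$. By closedness and density, we may assume that $\mu=p'(\zeta)\ne0$.

Let $\psi$ be the local inverse of
$$z\longmapsto(z-\zeta)\exp\int_\zeta^z\Big(\frac{\mu}{p(\xi)}-\frac1{\xi-\zeta}\Big)d\xi .$$
Then $\psi(0)=\zeta$, $\psi'(0)=1$, and

$$\mu u\,\psi'(u)=p(\psi(u)) \tag{18}$$

on the disc of convergence $|u|<R$ of its Taylor series.

The function $\psi$ is injective on this disc. For if $\psi(u_1)=\psi(u_2)$, uniqueness for $\dot z=-p(z)/\mu$ gives $\psi(e^{-t}u_1)=\psi(e^{-t}u_2)$ for all $t\ge0$. For large $t$ this forces $u_1=u_2$. Moreover $R<\infty$, since an injective entire function is affine, and (18) would then give $d=1$.

Let $u_*$ be a singular point of $\psi$ with $|u_*|=R$. Then $\psi(u)\to\infty$ as $u\to u_*$ within the disc. Otherwise $\psi$ would be bounded along a sequence tending to $u_*$. The local existence theorem for (18), whose radius is uniform along that sequence, would continue $\psi$ across $u_*$.

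For $\operatorname{Re}\tau>0$ put $\Psi(\tau)=\psi(u_*e^{-|\mu|\tau})$. Then
$$\Psi'=-\frac{|\mu|}{\mu}\,p(\Psi),\qquad\Psi(\tau)\to\infty\quad(\tau\to0).$$
Hence $T_p(\Psi(\tau))=|\mu|\tau/\mu$ on a small half-disc. There, with the principal root,
$$v_p(\Psi(\tau))=e^{-i\theta}(m\tau)^{1/m}$$
for a real constant $\theta$ satisfying $e^{-im\theta}=|\mu|/\mu$.

Choose $j$ such that $\theta_j\equiv\theta+\alpha\pmod{2\pi}$ with $|\alpha|\le\pi/(2m+1)$. Then $|m\alpha|<\pi/2$, and

$$\gamma_j(p,t)=\Psi(te^{-im\alpha})\quad(t>0),\qquad\cos m\alpha\ge\sin\frac{\pi}{2(2m+1)}\ge\frac1{2d}. \tag{19}$$

Differentiating (18) gives $p'(\psi)-\mu=\mu u\psi''/\psi'$. By (16), for $x>0$ and $|u|\le Re^{-|\mu|x}$ we have
$$|p'(\psi(u))-\mu|\le\frac{3|\mu|}{\sinh(|\mu|x)}\le\frac3x .$$
The polynomial $(p'-\mu)/d$ is monic of degree $m$. The image of $\{|u|\le Re^{-|\mu|x}\}$ under $\psi$ is therefore covered by $m$ discs of radius $(3/(dx))^{1/m}$, centered at the zeros of that polynomial. This image is connected and contains $\zeta$, so

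$$|\Psi(\tau)-\zeta|\le2m\Big(\frac{3}{d\operatorname{Re}\tau}\Big)^{1/m}. \tag{20}$$

Estimates (19) and (20) imply (17). □

If $d$ is not a prime power, Theorem 8 uses fewer points than this. We show that the saving disappears once continuity at multiple zeros is required. The proof treats one prime factor at a time, in the spirit of Alon's reduction for necklace splitting [1].

**THEOREM 14.** *Let $0<\bar h<\frac12$. Consider continuous maps $y^1,\dots,y^M:\mathcal P_d\to\mathbf C$ such that, whenever $p$ has only simple zeros, each zero is certified at level $\bar h$ by some $y^i(p)$. The least $M$ for which such maps exist is $2d-1$.*

*Proof.* A simple zero certifies itself, with $\eta$ as small as we please. Proposition 13 therefore shows that $2d-1$ maps suffice.

Conversely, let the maps be given, and put $\bar q=1-\sqrt{1-2\bar h}<1$. If $y$ certifies $\zeta$ at level $\bar h$, then by (11)

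$$p(\zeta)=0,\qquad|p'(z)-p'(y)|\le\bar q\,|p'(y)|\quad\text{for }|z-y|\le|\zeta-y|. \tag{21}$$

Let $\Gamma_i$ now denote the set of all pairs $(p,\zeta)\in\mathcal P_d\times\mathbf C$ satisfying (21) with $y=y^i(p)$. Writing $z=y+w(\zeta-y)$ with $|w|\le1$ shows that $\Gamma_i$ is closed. By density of the polynomials with simple zeros, these sets cover all pairs with $p(\zeta)=0$.

For given $p$ and $y$, at most one $\zeta$ satisfies (21). Suppose there were two, and use (21) for one which is farthest from $y$. Its disc has positive radius, so $p'(y)\ne0$, as otherwise $p'$ would vanish identically. Integration along segments then shows that $p$ is injective on this closed disc. This is impossible, since the disc contains both zeros.

Thus each $\Gamma_i$ is the graph of a function $\rho_i$ on a subset of $\mathcal P_d$. This function is continuous, because its graph is closed and the zeros are locally bounded.

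We claim that *a zero $a$ of multiplicity $\nu$ of any $p\in\mathcal P_d$ is returned by at least $2\nu-1$ of the functions $\rho_i$.* For $\nu=1$ this is the covering property. Let $\nu=b\nu'$ with $b$ prime, and assume the claim for $\nu'$. Put
$$I=\{i:(p,a)\in\Gamma_i\}.$$
Let $\Delta$ be a small open disc about $a$ containing no other zero of $p$. For a $b$-point set $Z\subset\Delta$, put
$$p_Z(z)=\frac{p(z)}{(z-a)^\nu}\prod_{c\in Z}(z-c)^{\nu'} .$$
Each $c\in Z$ is a zero of $p_Z$ of multiplicity $\nu'$, and so is returned by at least $2\nu'-1$ of the $\rho_i$. If $\Delta$ is small enough, all the indices involved belong to $I$. Indeed, for $i\notin I$ the closed set $\Gamma_i$ misses a neighborhood of $(p,a)$.

For $i\in I$, restrict $Z\mapsto\rho_i(p_Z)$ to those $Z$ for which it is defined and belongs to $Z$. Apply Lemma 7 to these functions, with $n=2$, with $b$ in place of $d$, and with $r=2\nu'-1$. Since $\sigma(b)=1$, we obtain
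$$|I|\ge b(2\nu'-1)+(b-1)=2\nu-1 .$$
This proves the claim. Taking $p(z)=z^d$ gives $M\ge2d-1$. □

**REMARK 15.** In particular, the number of functions in Proposition 13 is minimal for every $d$. For sextics, ten continuous functions of the coefficients can list all zeros as long as the zeros are distinct. Eleven are needed on all of $\mathcal P_6$. □

**EXAMPLE 16.** Let $p(z)=(z-a)^2-c$. For $j=1,2,3$, choose a square root $w_j$ of $c$ with $\operatorname{Re}(w_je^{-2\pi ij/3})\ge0$. Put
$$y^j(p)=a+w_j\min\Big\{1,\ \frac{2\operatorname{Re}(w_je^{-2\pi ij/3})}{|w_j|}\Big\},$$
with $y^j(p)=a$ for $c=0$. These maps are continuous, since the second term vanishes wherever the choice of $w_j$ is ambiguous. Each nonzero square root of $c$ is within an angle $\pi/3$ of one of the three directions. Hence both zeros occur among the three values.

## 4. CONCLUSION

A preliminary iteration can supply Newton's method with a starting point when the Newton–Kantorovich hypothesis fails at the initial guess [2]. We have found the limit of all stable procedures of this kind when every solution is wanted. For polynomials with simple zeros, $2d-\sigma(d)$ runs are necessary and sufficient. For regular families in $\mathbf R^n$, the worst case requires exactly $d+(n-1)(d-\sigma(d))$ runs. For starting points which remain continuous at multiple zeros and satisfy (8) with a fixed margin, the exact number for polynomials is $2d-1$.

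These results count starting points, and give no bound on the cost of computing them. Likewise, Corollary 9 determines the genus in Smale's lower bound, but we do not determine the number of branchings in his model when multiple zeros are admitted.
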